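# The Price of Correlation in Local Information Privacy: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we determine how much can be collected from correlated users when every secret on a list must keep $\epsilon$-local information privacy (LIP) against all the reports together. Each of $n$ users holds a bit, the joint prior is known but otherwise arbitrary, and utility is the reduction in total squared error. Suppose that there are $M$ uniform binary secrets, including the $n$ bits, with $2n\le M\le 2^n$ and $\epsilon\le 1/8$. We show that the best utility on the worst prior is $\Theta(\epsilon^2 n)$ with a trusted curator, $\Theta(\epsilon^2\sqrt{n/\log M})$ with interactive local protocols, and $O(\log n)$ with non-interactive ones. The interactive rate is attained by one pass of randomized response with a public stopping rule. We also study the binary broadcast model on a $b$-ary tree with edge correlation $\theta$. For small fixed $\epsilon$, the threshold for linear utility is $b\theta=1$ without interaction and $b\theta^2=1$ with it. All results concern pure LIP ($\delta=0$), and no computational efficiency is claimed for general priors.**

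***Index Terms*— Local information privacy, correlated data, composition, interactive protocols, information-theoretic privacy.**

## I. Introduction

DATA collected from different people are rarely independent. Relatives share genes, neighbors share exposures, and friends share opinions. A report sent by one person therefore carries evidence about many others. An aggregator who holds thousands of reports may learn a great deal about someone whose own report was almost pure noise [4].

Local differential privacy (LDP) [2] limits only the direct effect of a user's data on her own report. Local information privacy (LIP), studied by Jiang, Seif, Tandon and Li [1] as the local form of information privacy [3], limits the ratio of posterior to prior. It thus accounts for indirect evidence once the prior describes the whole population. The authors of [1] treat latent secrets through a linkage inequality, and correlated data through a composition bound [1, Corollary 5]. That bound adds up the individual budgets, so it asks each of $n$ users to report with a budget of order $\epsilon/n$. It does not say how much of this loss is necessary.

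Earlier work on correlated data falls mainly into two groups.

1) The first group bounds the leakage of noise-adding mechanisms, or calibrates their noise to the dependence [5]–[9]. The closest to this paper is that of Ghosh and Kleinberg [7]. They bound inferential leakage through an influence matrix and exhibit a phase transition for the Ising model on a tree.

2) The second group designs releases for a party that sees all the data or a whole stream [10], [11].

We know of no earlier result that gives the optimal utility of local protocols under arbitrary correlation. Interaction is known to help under LDP for certain learning problems [2], [12]. Its role here is different, since it is of no use when the users are independent and only their own bits are protected.

In this paper, we show that correlation costs a square root. However they are correlated, $n$ users are worth about $\sqrt n$ independent ones, and in the worst case no more. Without interaction they may be worth only $O(\log n)$.

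Several ingredients come from earlier work. Refusing a query on the basis of the public transcript is the idea of simulatable auditing [13] and of privacy filters [14], [15]. Tracking a posterior through its covariances is standard in stochastic localization [16], [17]. The skipping rule in Section IV is modeled on the freezing step of Beck [18].

### A. Contributions

The contributions of this paper are as follows.

(1) We give a one-pass protocol that satisfies pure LIP for every known joint prior and every list of $M$ finite-valued secrets that includes the users' bits. If $\epsilon\le1$ and the values of the secrets have probabilities bounded below by a constant, its utility is $\Omega(\epsilon^2\sqrt{n/\log M})$. The analysis rests on an information inequality for randomized response that needs no assumption on the dependence.

(2) We prove that this rate is optimal among all interactive local protocols when $2n\le M\le2^n$ and $\epsilon\le1/8$. When only the users' own bits are protected, it is optimal up to a factor $O(\sqrt{\log n})$.

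(3) We construct a prior on which every non-interactive protocol with $\epsilon\le1/8$ has utility $O(\log n)$. For fixed $\epsilon$, this is an exponential separation.

(4) For a given prior on uniform bits, we show that absolute correlations limit non-interactive protocols, while squared correlations limit interactive ones. On regular trees and for small $\epsilon$, interaction moves the threshold for linear utility from the uniqueness threshold to the Kesten–Stigum threshold.

### B. Paper Organization

Section II presents the model and the basic properties of local protocols. Section III gives the tradeoff under arbitrary correlation. Section IV gives the bounds for a given prior, and Section V concludes. Proofs are in the appendices, and the main symbols are listed in Table I.

## II. Local Information Privacy for Correlated Users

User $j\in\{1,\dots,n\}$ holds a non-constant bit $X_j\in\{\pm1\}$, her answer to a yes/no query. The secrets $S=(S_1,\dots,S_M)$ are finite-valued random variables with $S_j=X_j$ for $j\le n$. The remaining secrets may be raw records, latent attributes, or facts about groups of users. The joint prior $P$ of $S$ is public. Logarithms are natural unless a base is shown.

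TABLE I: LIST OF SYMBOLS

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $X_j$ | Bit of user $j$ | $S_i$ | Secret $i$ |
| $T$ | Public transcript | $m_j$ | Current posterior mean of $X_j$ |
| $\epsilon$ | Privacy budget | $a$ | $1-e^{-\epsilon}$ |
| $G$ | Gain (utility) | $\alpha$ | Bias of randomized response |

### A. Definitions

*Definition 1 (Local Protocol):* A local protocol starts with finite-valued public coins and has finitely many rounds. In each round, the transcript so far determines a user and a channel with finite output alphabet. That user passes her bit through the channel and publishes the result. The protocol is *non-interactive* if each user speaks once, through a channel that depends only on the public coins.

Users may speak many times in an interactive protocol, but they share no secret randomness. A *curator*, in contrast, applies one channel to the whole vector $X$.

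*Definition 2 ($\epsilon$-LIP [1]):* A protocol with transcript $T$ satisfies $\epsilon$-LIP if, for every $i$ and all $s,t$ of positive probability,

$$e^{-\epsilon}\le\frac{\Pr(S_i=s\mid T=t)}{\Pr(S_i=s)}\le e^{\epsilon}.\tag{1}$$

We call the ratios in (1) *lifts*. Each secret is protected separately, so a joint fact is covered only if it is on the list. An instance is *balanced* if every secret is uniform on $\{\pm1\}$. For a balanced instance, (1) is equivalent to

$$|E[S_i\mid T]|\le a:=1-e^{-\epsilon}.$$

Note that $\epsilon/2\le a\le\epsilon$ for $\epsilon\le1$.

*Definition 3 (Gain):* The gain of a protocol is the reduction in the minimum total squared error of estimating the bits:

$$G=\sum_{j=1}^n\operatorname{Var}\big(E[X_j\mid T]\big).$$

Randomized response with bias $\alpha$, written $\alpha$-RR, publishes $Y_j\in\{\pm1\}$ with $E[Y_j\mid X_j]=\alpha X_j$. On a balanced instance, LIP forces $G\le a^2n$. If the users are independent and $M=n$, then $a$-RR attains this value. Hence $G/a^2$ can be read as an equivalent number of independent users.

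### B. Properties of Local Protocols

*Lemma 1:* Let $T'$ be a prefix of the transcript of a local protocol.

1) The posterior given $T'$ is proportional to $P(s)\prod_j(1+u_jx_j)$ for some $u_j\in[-1,1]$.

2) If $T$ satisfies (1), then so does every function of $T$, including $T'$.

3) Suppose that the next message comes from user $j$ and has likelihood proportional to $1+ux_j$. For every function $Z$ of $S$, it changes the posterior mean of $Z$ by $\xi\operatorname{Cov}(Z,X_j\mid T')$, where $\xi=u/(1+um_j)$. Consequently,

$$\operatorname{Var}\big(E[Z\mid T]\big)=E\sum_{\text{rounds}}\xi^2\operatorname{Cov}(Z,X_j\mid T')^2.\tag{2}$$

4) For $\alpha$-RR with $\alpha\le1/2$, we have $|\xi|\le2\alpha$ and $E[\xi^2\mid T']\ge\alpha^2$.

The proof is in Appendix A.

## III. Utility-Privacy Tradeoff Under Arbitrary Correlation

For each class of protocols, take the supremum of the gain under $\epsilon$-LIP, and then the infimum over balanced instances with $n$ users and $M$ secrets. Denote the result by $G_{\rm cur}$ for curators, $G_{\rm int}$ for all local protocols, and $G_{\rm non}$ for non-interactive ones.

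*Theorem 1 (Price of Correlation):* Let $0<\epsilon\le1/8$ and $2\le n\le M\le2^n$. The following hold with absolute implied constants.

1) $G_{\rm cur}=a^2n$.

2) If $M\ge2n$, then
$$G_{\rm int}=\Theta\!\left(\epsilon^2\sqrt{\frac n{\ln M}}\right).$$
If $M<2n$, then $G_{\rm int}$ is $\Omega(\epsilon^2\sqrt{n/\ln n})$ and $O(\epsilon^2\sqrt n)$.

3) $a^2\le G_{\rm non}\le32\ln n+8$.

The proof is in Appendix E. The first part is a simple benchmark, obtained by applying the sampling mechanism of [1] to the whole vector. The other parts follow from the three theorems below.

### A. The Stopped RR Mechanism

In this subsection the instance need not be balanced. Let $p$ be the smallest nonzero value of $\Pr(S_i=s)$ over all $i$ and $s$. Set

$$L=\ln(1+2M/p),\qquad \alpha=\frac{\epsilon}{5\,(nL)^{1/4}}.$$

**Stopped RR Mechanism:** For $j=1,\dots,n$, the aggregator computes the lifts given the transcript so far. If they all lie in $[e^{-\epsilon/2},e^{\epsilon/2}]$, user $j$ publishes an $\alpha$-RR report. Otherwise the protocol ends.

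*Theorem 2:* For every prior and every $0<\epsilon\le1$, the stopped RR mechanism satisfies $\epsilon$-LIP and has gain

$$G\ge\frac{p^2\epsilon^2}{225}\sqrt{\frac nL}.$$

Each report is also $(\epsilon/2)$-LDP, so that guarantee survives even if the prior is wrong. The bias is of order $\epsilon(nL)^{-1/4}$. This is far above the order $\epsilon/n$ allowed by adding budgets. For $M$ polynomial in $n$, it is also above the order $\epsilon/\sqrt n$ that advanced composition would suggest.

The difficulty is that the mechanism may stop after very few reports. The next lemma shows that it can stop early only if it has already gained a lot.

*Lemma 2 (Short Summaries):* Let $0<\alpha<1$. Suppose that the users are considered in order, and each is either skipped or publishes an $\alpha$-RR report, as determined by the earlier reports. For every prior and every function $J$ of the transcript,

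$$I(S;J)\le\frac{\alpha}{1-\alpha^2}\sqrt{2\,H(J)\,G}.\tag{3}$$

Lemma 2 and Theorem 2 are proved in Appendix B. For independent uniform bits that are all reported, the classical strong data processing bound is $I(X;J)\le\alpha^2H(J)$ (see [19]). That bound fails under correlation, and (3) replaces it. We apply (3) to the name of the secret that caused the stop. This name has entropy at most $L$, but it is informative about $S$, so $G$ must be large.

### B. Limits of Interactive Protocols

*Theorem 3:* Let $0<\epsilon\le1/8$ and $1\le r\le n$. There is a balanced instance with at most $n+10^r$ secrets on which every $\epsilon$-LIP local protocol has

$$G\le432\,a^2\sqrt{\lceil n/r\rceil}.$$

For $r=1$, the secrets are just the $n$ bits.

The proof is in Appendix C. To see where the square root comes from, let every user have correlation $c$ with one hub user. The hub's budget allows about $1/c^2$ reports of bias $\epsilon$. What is learned about the hub is worth about $nc^2$ further users. Both numbers equal $\sqrt n$ when $c=n^{-1/4}$.

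### C. Limits of Non-Interactive Protocols

*Theorem 4:* For every $n\ge2$, there is a balanced instance with $M=n$ on which every non-interactive $\epsilon$-LIP protocol with $\epsilon\le1/8$ has $G\le32\ln n+8$.

The proof is in Appendix D. The prior is uniform on a random code. A non-interactive protocol must survive the unlikely event that all reports agree with one codeword, which forces them to be very weak. On the same prior, the stopped RR mechanism gains $\Omega(\epsilon^2\sqrt{n/\ln n})$.

## IV. Utility-Privacy Tradeoff for a Given Prior

In this Section, the secrets are the $n$ bits, each bit is uniform, and $0<\epsilon\le1/8$.

### A. Absolute Versus Squared Correlations

Let $\mathcal Q$ be the set of distributions of the form in Lemma 1, part 1), under which every bit has mean in $[-a,a]$. Define

$$\underline C_{ij}=\inf_{Q\in\mathcal Q}|\operatorname{Cov}_Q(X_i,X_j)|,\qquad \overline C_{ij}=\sup_{Q\in\mathcal Q}|\operatorname{Cov}_Q(X_i,X_j)|.$$

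Let $t_j$ be the expected sum of $\xi^2$ over the messages of user $j$. It measures how much is collected from her. One $\alpha$-RR report contributes about $\alpha^2$.

*Theorem 5:*

1) Every $\epsilon$-LIP local protocol satisfies $G\le\sum_jt_j\sum_i\overline C_{ij}^{\,2}$, and $\sum_j\underline C_{ij}^{\,2}\,t_j\le a^2$ for all $i$.

2) Every non-interactive $\epsilon$-LIP protocol satisfies $\sum_j\underline C_{ij}\,t_j\le2a^2$ for all $i$.

3) If $\max_i\sum_j\overline C_{ij}\le\kappa$, then a non-interactive $\epsilon$-LIP protocol has $G\ge a^2n/(8\kappa^2)$.

4) If $\max_i\sum_j\overline C_{ij}^{\,q}\le\kappa$ for some $1\le q<2$, then a one-pass $\epsilon$-LIP protocol has $G\ge c\,\epsilon^2n$, where $c>0$ depends only on $q$ and $\kappa$.

The proof is in Appendix F. Part 3) is an influence bound in the spirit of [7]. Part 4) protects all users on every transcript, yet it pays no factor $\log n$.

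### B. Tree-Structured Priors

Place the users on the $n$ vertices of a complete $b$-ary tree of depth $D$. The root's bit is uniform. Each other user independently copies her parent's bit with probability $(1+\theta)/2$ and flips it otherwise.

*Theorem 6:* Fix $b\ge2$ and $\theta\in(0,1)$. There are $\epsilon_0,\gamma>0$ such that the following hold for each fixed $0<\epsilon\le\epsilon_0$ as $D\to\infty$.

1) The optimal non-interactive gain is $\Theta(n)$ if $b\theta<1$, and $O(n^{1-\gamma})$ if $b\theta>1$.

2) The optimal interactive gain is $\Theta(n)$ if $b\theta^2<1$, and $O(n^{1-\gamma})$ if $b\theta^2>1$.

The proof is in Appendix G. The first threshold is the uniqueness threshold of the Ising model, and part 1) is a local counterpart of the transition in [7]. The second is the Kesten–Stigum threshold, which governs reconstruction of the root from typical observations [20], [21]. Thus interaction delivers a worst-case guarantee up to the threshold for typical leakage.

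## V. Conclusion

In this paper, we found the worst-case price of correlation for pure LIP in the local model. On balanced instances with $2n\le M\le2^n$ and $\epsilon\le1/8$, a population of $n$ users is worth $\Theta(\sqrt{n/\log M})$ independent ones, and a stopping rule suffices to reach this value. Several questions remain open: the factor $\sqrt{\log n}$ when $M=n$, the exact non-interactive rate, the critical cases on trees, and converses for $(\epsilon,\delta)$-LIP.

## Appendix A: Proof of Lemma 1

Given $S=s$, the probability of a prefix is a product with one factor per message. Each factor depends on $s$ only through the sender's bit. A nonnegative, nonzero function of a bit is a positive multiple of $1+ux$ with $|u|\le1$. This proves 1).

The posterior given a function of $T$ is an average of posteriors given $T$, which proves 2).

By Bayes' rule, the message in 3) multiplies the posterior by

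$$\frac{1+uX_j}{1+um_j}=1+\xi(X_j-m_j).$$

This gives the change of the mean. Equation (2) follows because martingale increments are orthogonal.

For $\alpha$-RR, $u=\pm\alpha$ with probabilities $(1\pm\alpha m_j)/2$. Hence $|\xi|\le\alpha/(1-\alpha)$ and $E[\xi^2\mid T']=\alpha^2/(1-\alpha^2m_j^2)$, which proves 4). ∎

## Appendix B: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2:* Let $Y_j$ be the report of user $j$, or a blank if she is skipped, and let $T_j=(Y_1,\dots,Y_j)$. Since $J$ is a function of $T$, we have $I(S;J)=I(T;J)-I(T;J\mid S)$. By the chain rule,

$$I(S;J)=\sum_j\big[I(Y_j;J\mid T_{j-1})-I(Y_j;J\mid T_{j-1},S)\big].\tag{4}$$

Let $\mathrm{kl}(w\|z)$ be the relative entropy between the laws on $\{\pm1\}$ with means $w$ and $z$. Let $A_j$ be the indicator that user $j$ is asked, which is a function of $T_{j-1}$. Put

$$m_j=E[X_j\mid T_{j-1}],\qquad m_j'=E[X_j\mid T_{j-1},J],$$

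and, when $A_j=1$, put $w_j=E[Y_j\mid T_{j-1},J]$. Then

$$I(Y_j;J\mid T_{j-1})=E\big[A_j\,\mathrm{kl}(w_j\|\alpha m_j)\big].$$

Joint convexity of $\mathrm{kl}$, applied conditionally on $(T_{j-1},J)$, gives

$$\begin{aligned}I(Y_j;J\mid T_{j-1},S)&=E\big[A_j\,\mathrm{kl}\big(E[Y_j\mid T_{j-1},J,S]\,\big\|\,\alpha X_j\big)\big]\\&\ge E\big[A_j\,\mathrm{kl}(w_j\|\alpha m_j')\big].\end{aligned}$$

For $|z|,|z'|<1$, the inequality $\ln t\le t-1$ gives

$$\begin{aligned}\mathrm{kl}(w\|z)-\mathrm{kl}(w\|z')&=\frac{1+w}2\ln\frac{1+z'}{1+z}+\frac{1-w}2\ln\frac{1-z'}{1-z}\\&\le\frac{(z'-z)(w-z)}{1-z^2}.\end{aligned}$$

Substituting into (4) and using the Cauchy–Schwarz inequality,

$$I(S;J)\le\frac\alpha{1-\alpha^2}\Big(\sum_jE\big[A_j(w_j-\alpha m_j)^2\big]\Big)^{1/2}\Big(\sum_jE(m_j'-m_j)^2\Big)^{1/2}.$$

Pinsker's inequality states that $(w-z)^2\le2\,\mathrm{kl}(w\|z)$. So the first sum is at most $2I(T;J)=2H(J)$.

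For the second sum, $m_j'$ is a conditional expectation of $E[X_j\mid T]$, because $(T_{j-1},J)$ is a function of $T$. Also $m_j=E[m_j'\mid T_{j-1}]$. Hence

$$E(m_j'-m_j)^2\le\operatorname{Var}(m_j')\le\operatorname{Var}\big(E[X_j\mid T]\big),$$

and the second sum is at most $G$. ∎

*Proof of Theorem 2:* Since $L\ge1$, we have $\alpha\le\epsilon/5$, and so $\frac{1+\alpha}{1-\alpha}\le e^{\epsilon/2}$. One report therefore changes each lift by a factor in $[e^{-\epsilon/2},e^{\epsilon/2}]$. Reports are requested only when all lifts lie in that interval, so (1) always holds.

Let $J=0$ if all $n$ users are asked. Otherwise, let $J=(i,s,\pm)$ record a lift that is outside the interval at the stop, together with its direction. Break ties in a fixed order. There are at most $M/p$ pairs $(i,s)$, so $H(J)\le L$.

*Case 1: $\Pr(J=0)\ge1/2$.* When user $j$ is asked, both values of $X_j$ have posterior probability at least $e^{-1/2}p$. Its posterior variance is then at least $2e^{-1/2}p\ge p$. By (2) and part 4) of Lemma 1,

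$$G\ge\frac{n\alpha^2p^2}2=\frac{p^2\epsilon^2}{50}\sqrt{\frac nL}.$$

*Case 2: $\Pr(J\ne0)>1/2$.* Fix a value $(i,s,\pm)$ of $J$. Let $\pi\ge p$ be the prior probability of $\{S_i=s\}$, and let $\pi'$ be its probability given this value. By averaging over transcripts, $\pi'\ge e^{\epsilon/2}\pi$ or $\pi'\le e^{-\epsilon/2}\pi$.

Relative entropy is at least the sum of the squared differences of the square roots of the probabilities. By data processing, the relative entropy of the conditional law of $S$ from $P$ is therefore at least

$$(\sqrt{\pi'}-\sqrt\pi)^2\ge p(1-e^{-\epsilon/4})^2\ge p\epsilon^2/25.$$

Thus $I(S;J)\ge p\epsilon^2/50$. As $\alpha\le1/5$, Lemma 2 gives $I(S;J)\le\frac32\alpha\sqrt{LG}$. Hence

$$G\ge\frac{p^2\epsilon^4}{75^2\alpha^2L}=\frac{p^2\epsilon^2}{225}\sqrt{\frac nL}.\qquad∎$$

## Appendix C: Proof of Theorem 3

*The prior.* Split the users into $r$ nonempty groups of size at most $N=\lceil n/r\rceil$. The first user of group $g$ is its hub. The hub bits $\Theta_1,\dots,\Theta_r$ are independent and uniform. Every other bit is its hub's bit times an independent sign with mean $c=\frac14N^{-1/4}$.

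If $r\ge2$, we add secrets as follows. Take a set $\mathcal U$ of at most $5^r$ unit vectors in $\mathbb R^r$ such that every unit vector is within distance $1/2$ of one of them [22, Section 4.2]. For each $\omega=2^{-k}v$ with $v\in\mathcal U$ and $0\le k<r$, add a secret $S_\omega\in\{\pm1\}$ with

$$E[S_\omega\mid X]=\sin\Big(\sum_g\Theta_g\arctan\omega_g\Big).$$

These secrets are uniform by symmetry, and there are at most $r5^r\le10^r$ of them.

Fix an $\epsilon$-LIP protocol. By Lemma 1, under every posterior the groups are independent, and the members of a group are independent given its hub. Let $\mu_g=E[\Theta_g\mid T]$.

*Step 1: $\|\mu\|\le4a$.* For $r=1$, this is LIP for the hub. For $r\ge2$, independence of the hubs gives

$$\begin{aligned}E[S_\omega\mid T]&=\operatorname{Im}\prod_g\frac{1+\mathrm i\mu_g\omega_g}{\sqrt{1+\omega_g^2}}\\&=\prod_g\sqrt{\frac{1+\mu_g^2\omega_g^2}{1+\omega_g^2}}\;\sin\Big(\sum_g\arctan(\mu_g\omega_g)\Big).\end{aligned}$$

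The last product is at least $e^{-1/2}$, because $\|\omega\|\le1$.

Choose $v\in\mathcal U$ with $\langle v,\mu\rangle\ge\frac78\|\mu\|$. Choose the least $k\ge0$ such that $z=2^{-k}\|\mu\|\le1$. Then $k<r$, since $\|\mu\|\le\sqrt r$.

For $\omega=2^{-k}v$ we have $\sum_g|\mu_g\omega_g|\le z$. The angle inside the sine is thus at most $z$, and at least $\frac78z-\frac13z^3\ge z/2$. LIP now gives

$$a\ge e^{-1/2}\sin(z/2)\ge z/4.$$

So $z\le4a\le1/2$. By the minimality of $k$, this forces $k=0$ and $\|\mu\|\le4a$.

*Step 2: Posterior covariances.* Consider the posterior given any prefix, with parameters $u_j$ as in Lemma 1. For a non-hub user $j$ in group $g$, the conditional mean of $X_j$ given $\Theta_g$ is

$$\frac{u_j+c\,\Theta_g}{1+c\,u_j\Theta_g}.$$

This is an affine function of $\Theta_g$ with slope $\beta_j=c(1-u_j^2)/(1-c^2u_j^2)$.

The mean $m_j\in[-a,a]$ lies between the two conditional means. Hence $|u_j|\le a+c\le3/8$, and $\frac{55}{64}c\le\beta_j\le c$. The posterior variance of $\Theta_g$ lies in $[63/64,1]$. Therefore, for distinct non-hub users $j,l$ of group $g$,

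$$\tfrac45c\le\operatorname{Cov}(\Theta_g,X_j)\le c,\qquad0\le\operatorname{Cov}(X_l,X_j)\le c^2.$$

*Step 3: Comparing the two martingales.* For every user $j$ of group $g$,

$$\sum_i\operatorname{Cov}(X_i,X_j)^2\le27\sqrt N\,\operatorname{Cov}(\Theta_g,X_j)^2.$$

Indeed, for a non-hub user the ratio of the two sides, without the factor $27\sqrt N$, is at most $(1+c^2+Nc^4)/(0.64c^2)\le27\sqrt N$. For the hub it is at most $(64/63)^2(1+Nc^2)\le27\sqrt N$.

Apply (2) to every $X_i$ and to every $\Theta_g$. With Step 1, this gives

$$G\le27\sqrt N\,E\|\mu\|^2\le432\,a^2\sqrt N.\qquad∎$$

## Appendix D: Proof of Theorem 4

We first record some facts about a non-interactive $\epsilon$-LIP protocol on uniform bits. Condition on the public coins, which preserves LIP.

Write the channel of user $j$ as $\nu_j(y)(1+u_j(y)x)$, where $\nu_j$ is the law of her message $Y_j$. Then $E_{\nu_j}u_j=0$ and $u_j(Y_j)=E[X_j\mid Y_j]$. Part 2) of Lemma 1 gives $|u_j|\le a$. In particular, every combination of possible messages has positive probability.

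Put $h_j=\operatorname{artanh}u_j$. Let $h_j^-\le0\le h_j^+$ be its extreme values, and let $\rho_j=h_j^+-h_j^-$. The range of $u_j$ has length at most $\min\{2a,\rho_j\}$, so

$$E_{\nu_j}u_j^2\le a\rho_j/2.\tag{5}$$

Let $F(h)=\ln Ee^{\langle h,X\rangle}$, which is nonnegative by Jensen's inequality. The posterior is $P(x)e^{\langle h,x\rangle-F(h)}$, and its mean is $\nabla F(h)$.

Each coordinate of this mean is a ratio of functions that are affine in each $u_j$, with a positive denominator. It is therefore monotone in each $h_j$. The vertices of the box $\prod_j[h_j^-,h_j^+]$ occur with positive probability, so

$$\|\nabla F(h)\|_\infty\le a\quad\text{on the whole box.}\tag{6}$$

*The prior.* Let $K=n^8$. We claim that there are $z_1,\dots,z_K\in\{\pm1\}^n$ such that, for all distinct $k_1,\dots,k_n$ and all signs $\sigma_1,\dots,\sigma_n$,

$$\Big\|\frac1n\sum_{l=1}^n\sigma_lz_{k_l}\Big\|^2\le4(\ln2K+1).\tag{7}$$

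Choose the $z_k$ independently and uniformly. The vector $Z=n^{-1/2}\sum_l\sigma_lz_{k_l}$ has independent coordinates with $Ee^{\lambda Z_i}\le e^{\lambda^2/2}$ for all real $\lambda$. Averaging over a Gaussian $\lambda$ of variance $1/2$ gives $Ee^{Z_i^2/4}\le\sqrt2$. By Markov's inequality, a given instance of (7) fails with probability at most $2^{n/2}(2eK)^{-n}$. There are at most $(2K)^n$ instances, so the claim follows.

Let $V=(\sigma,k)$ be uniform on $\{\pm1\}\times\{1,\dots,K\}$, and let $X=\sigma z_k$. Each bit is uniform.

*Step 1: The channels are weak in total.* For $x$ in the support, take $h_j=h_j^+$ if $x_j=1$ and $h_j=h_j^-$ otherwise. Then $\langle h,x\rangle=\|h\|_1$. By the convexity of $F$ and (6),

$$\|h\|_1-\ln2K\le F(h)\le\langle h,\nabla F(h)\rangle\le a\|h\|_1.$$

Adding the resulting bounds for $x$ and $-x$ gives

$$\sum_j\rho_j\le\frac{2\ln2K}{1-a}.$$

*Step 2: The posterior is spread out.* For $|w|\le1/8$,

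$$(1+w)e^{\operatorname{artanh}w}=\frac{(1+w)^2}{\sqrt{1-w^2}}\le1+2w+3w^2.$$

Taking $w=u_jX_j$ and using (5), we get $E[e^{h_jX_j}\mid X]\le e^{3a\rho_j/2}$. The messages are independent given $X$, and $F\ge0$. Therefore

$$\begin{aligned}E\sum_v\Pr(V=v\mid T)^2&=\frac1{2K}\,Ee^{\langle h,X\rangle-F(h)}\\&\le(2K)^{-1+3a/(1-a)}\le(2K)^{-1/2}.\end{aligned}$$

*Step 3: The gain is small.* We use Maurey's empirical method. Given $T$, draw $n$ independent copies of $V$ from the posterior, and average the corresponding vectors $X$. By Jensen's inequality, $\|E[X\mid T]\|^2$ is at most the expected squared norm of this average.

If the indices $k$ are distinct, (7) applies. Otherwise the squared norm is at most $n$. Two given copies have the same index with probability at most $2\sum_v\Pr(V=v\mid T)^2$. Hence

$$G\le4(\ln2K+1)+n\binom n2\frac2{\sqrt{2K}}\le32\ln n+8.$$

Averaging over the public coins completes the proof. ∎

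## Appendix E: Proof of Theorem 1

1) Let the curator publish $X$ with probability $a$, and an independent copy of $X$ otherwise. Given the output $y$, the posterior is $aP(\cdot\mid X=y)+(1-a)P$. Every secret has posterior mean in $[-a,a]$, and $X_j$ has posterior mean $ay_j$. So $G=a^2n$, which is the largest possible value.

2) The lower bounds are Theorem 2 with $p=1/2$. For the upper bounds, use Theorem 3. Take $r=1$ if $M<2n$, and $r=\max\{1,\lfloor\log_{10}(M/2)\rfloor\}$ otherwise. In the latter case $r\le n$ and $r=\Theta(\ln M)$. The instance has at most $M$ secrets, and repeating secrets brings their number to $M$.

3) The upper bound is Theorem 4, again with repeated secrets. For the lower bound, let user 1 publish an $a$-RR report $Y_1$, and let the others send constants. Then $E[S_i\mid Y_1]=aY_1E[S_iX_1]$. So LIP holds and $G\ge a^2$. ∎

## Appendix F: Proof of Theorem 5

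1) By Lemma 1, every intermediate posterior lies in $\mathcal Q$. Both claims follow from (2), together with $\operatorname{Var}(E[X_i\mid T])\le a^2$.

2) The claim is linear in the $t_j$, so we may condition on the public coins. Use the notation of Appendix D, and reveal the messages one at a time. By (5),

$$t_j=E\sum_y\nu_j(y)\frac{u_j(y)^2}{1+u_j(y)m_j}\le\frac{a\rho_j}{2(1-a^2)}\le a\rho_j.$$

By (6), every point of the box gives a distribution in $\mathcal Q$. The derivative of the mean of $X_i$ with respect to $h_j$ is $\operatorname{Cov}(X_i,X_j)$. If $\underline C_{ij}>0$, this derivative has constant sign on the box.

Move each such $h_j$ across its whole range in the direction of that sign, keeping the other coordinates fixed. The mean of $X_i$ increases by at least $\sum_j\underline C_{ij}\rho_j$, and by at most $2a$. Hence $\sum_j\underline C_{ij}t_j\le2a^2$.

3) Note that $\kappa\ge\overline C_{ii}=1$. Let everyone use $\alpha$-RR with $\alpha=a/(2\kappa)$, and reveal the reports one at a time. While the posterior is in $\mathcal Q$, report $j$ moves $m_i$ by at most $2\alpha\overline C_{ij}$. By induction, $|m_i|\le2\alpha\kappa=a$ throughout. By (2), $G\ge n\alpha^2(1-a^2)^2\ge n\alpha^2/2$.

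4) For integers $s\ge0$, define

$$N_{i,s}=\{j:2^{-s-1}<\overline C_{ij}\le2^{-s}\}.$$

Then $|N_{i,s}|\le4\kappa2^{qs}$, and $j\in N_{i,s}$ if and only if $i\in N_{j,s}$. Put

$$\eta=\frac{2-q}4,\qquad a_s=a(1-2^{-\eta})2^{-\eta s},$$

so that $\sum_sa_s=a$. Take $\alpha\le a_0/4$.

Let $W_{i,s}$ be the total change of $m_i$ caused so far by reports from $N_{i,s}$. It is a function of the transcript. Consider the users in order. Skip user $j$ if $|W_{i,s}|>a_s/2$ for some $(i,s)$ with $j\in N_{i,s}$. Otherwise she publishes an $\alpha$-RR report.

*Privacy.* While the posterior is in $\mathcal Q$, a report from $N_{i,s}$ changes $W_{i,s}$ by at most $2\alpha2^{-s}\le a_s/2$. Users with $\overline C_{ij}=0$ do not move $m_i$. By induction, $|W_{i,s}|\le a_s$ and $|m_i|\le\sum_sa_s=a$ at all times.

*Gain.* Each $W_{i,s}$ is a martingale that moves only at the turns of the users in $N_{i,s}$. By Azuma's inequality, at any fixed turn,

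$$\Pr(|W_{i,s}|>a_s/2)\le2\exp\Big(-\frac{(a_s/2)^2}{2|N_{i,s}|\,4\alpha^24^{-s}}\Big)\le2\exp(-\Lambda2^{2\eta s}),$$

where $\Lambda=a_0^2/(128\kappa\alpha^2)$. A given user is therefore skipped with probability at most

$$\sum_{s\ge0}8\kappa\,2^{qs}\exp(-\Lambda2^{2\eta s}).$$

This series tends to zero as $\Lambda\to\infty$. So it is at most $1/2$ when $\alpha=c'a$, for a small enough $c'>0$ depending only on $q$ and $\kappa$. Then (2) gives $G\ge n\alpha^2/4$. ∎

## Appendix G: Proof of Theorem 6

*Posterior correlations.* Every $Q\in\mathcal Q$ is a Markov field on the tree. Sum out the subtrees on both sides of an edge. The law of its two endpoints is then proportional to $(1+\theta xy)(1+ux)(1+vy)$ for some $|u|,|v|<1$.

Direct calculation shows that their means are $\frac{u+\theta v}{1+\theta uv}$ and $\frac{v+\theta u}{1+\theta uv}$. Their correlation coefficient is

$$\theta\sqrt{\frac{(1-u^2)(1-v^2)}{(1-\theta^2u^2)(1-\theta^2v^2)}}.$$

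Both means lie in $[-a,a]$, so $|u|,|v|\le2a/(1-\theta)$. The coefficient therefore lies in $[\lambda\theta,\theta]$, where $\lambda=1-4a^2/(1-\theta)^2$. We take $\epsilon_0\le1/8$ small enough that $\lambda>0$.

Correlation coefficients multiply along a Markov chain of bits. With $d(i,j)$ denoting distance in the tree,

$$(1-a^2)(\lambda\theta)^{d(i,j)}\le\underline C_{ij}\le\overline C_{ij}\le\theta^{d(i,j)}.\tag{8}$$

*Achievability.* At most $(b+1)b^{d-1}$ users lie at distance $d\ge1$ from a given user. So $\sum_j\overline C_{ij}^{\,q}$ is bounded uniformly in $i$ and $D$ whenever $b\theta^q<1$. If $b\theta<1$, apply part 3) of Theorem 5. If $b\theta^2<1$, apply part 4) with $q$ close to 2. The matching upper bound is $G\le a^2n$.

*Converse.* Let $d_j$ be the depth of user $j$. Put $R_j=\sum_i\theta^{2d(i,j)}$ and $B=\max\{1,b\theta^2\}$. By Theorem 5 and (8), $G\le\sum_jt_jR_j$.

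Every user is reached from $j$ by going up $k\le d_j$ steps and then down $l\le D-d_j+k$ steps. There are at most $b^l$ ways to go down. Hence

$$R_j\le(D+1)^2\max_{0\le k\le d_j}\theta^{2k}B^{D-d_j+k}.\tag{9}$$

In particular, $\theta^{-2d_j}R_j\le(D+1)^2\max\{\theta^{-2},B\}^D$.

Apply part 1) of Theorem 5 with $i$ the root. It gives $\sum_jt_j(\lambda\theta)^{2d_j}\le2a^2$. Therefore every local protocol has

$$G\le2a^2(D+1)^2\big(\lambda^{-2}\max\{\theta^{-2},B\}\big)^D.$$

If $b\theta^2>1$, then $\max\{\theta^{-2},B\}<b$. For small $\epsilon_0$, the base of the exponential is then below $b$, uniformly in $\epsilon\le\epsilon_0$. Since $n\ge b^D$, we get $G=O(n^{1-\gamma})$. This also covers non-interactive protocols.

It remains to treat non-interactive protocols when $b\theta>1$ and $b\theta^2\le1$. Here (9) gives $R_j\le(D+1)^2$. Part 2) of Theorem 5 at the root gives $\sum_jt_j(\lambda\theta)^{d_j}\le4a^2$. Hence

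$$G\le4a^2(D+1)^2(\lambda\theta)^{-D}.$$

This is $O(n^{1-\gamma})$ once $\epsilon_0$ is small enough that $b\lambda\theta>1$. ∎
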